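# FEJÉR MONOTONE DETERMINISTIC ALGORITHMS CANNOT GUARANTEE STRONG CONVERGENCE IN INFINITE-DIMENSIONAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an infinite-dimensional Hilbert space and let $\{\beta_n\}$ be a nonnegative sequence fixed in advance. We consider all deterministic algorithms which evaluate finitely many resolvents of a maximal monotone operator at each step, with unlimited memory and adaptivity. We prove that there is such an algorithm which converges strongly to a zero whenever one exists, and satisfies $\|x_{n+1}-p\|^2\le\|x_n-p\|^2+O(\beta_n)$ for each zero $p$, if and only if $\sum\beta_n=\infty$. The same holds for smooth convex minimization and for intersecting a convex set with a hyperplane. In this model, neither Fejér monotone methods nor methods with nonnegative steps and momentum guarantee strong convergence. We also show that a universally weakly convergent resolvent scheme with prescribed convex weights is universally strongly convergent exactly when its weight matrix has no invariant measure.

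2020 *Mathematics Subject Classification*: 47H05, 47J25, 47H09, 90C25.

*Key words and phrases*: Viscosity approximation, Fejér monotonicity, Maximal monotone operator, Strong convergence, Resisting oracle, Mann matrix.

## 1. INTRODUCTION

Let $H$ be an infinite-dimensional real Hilbert space and let $A$ be a maximal monotone operator in $H$ with $F:=A^{-1}0\neq\emptyset$. For $r>0$, the resolvent $J_r=(I+rA)^{-1}$ is nonexpansive and has $F$ as its fixed point set. A sequence $\{x_n\}$ is *Fejér monotone* if $\|x_{n+1}-p\|\le\|x_n-p\|$ for all $n$ and all $p\in F$. This property and its variants underlie most weak convergence proofs in the subject.

In 2011, Ceng, Petruşel and Wong [8] studied the hybrid viscosity scheme

$$
\begin{cases} y_n=\alpha_nx_n+(1-\alpha_n)J_{r_n}x_n,\\ x_{n+1}=\beta_nf(x_n)+(1-\beta_n)y_n,\end{cases}\tag{1.1}
$$

where $f$ is a contraction of $C=\overline{D(A)}$, $x_0\in C$ and $\alpha_n,\beta_n\in[0,1]$. It descends from the iteration of Halpern [11].

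**Theorem CPW** ([8, Corollary 3.1 and Theorem 3.2]). *Suppose that $0<\liminf\alpha_n\le\limsup\alpha_n<1$, $\inf r_n>0$ and $r_{n+1}-r_n\to0$.*

(i) *If $\beta_n\to0$ and $\sum\beta_n=\infty$, then $\{x_n\}$ converges strongly to a point of $F$.*

(ii) *If $\sum\beta_n<\infty$, then $\{x_n\}$ converges weakly to a point of $F$.*

Part (i) is proved there for m-accretive operators in reflexive spaces which are uniformly smooth or have a weakly continuous duality map. The aim of [8] was to dispense with parameters tending to zero. Under further control conditions, its main theorem replaces $\beta_n\to0$ by $\beta_n(f(x_n)-x_n)\to0$. When $\beta_n\not\to0$, however, this forces the limit to be the fixed point of $f$.

In both parts of Theorem CPW one has

$$
\|x_{n+1}-p\|^2\le\|x_n-p\|^2+O(\beta_n),\qquad\forall p\in F;\tag{1.2}
$$

see [8, (3.19)]. Here and below, the constant in $O(\cdot)$ may depend on the problem and on $p$. This raises a question. Could a better designed algorithm converge strongly while satisfying (1.2) with summable $\beta_n$, or even with $\beta_n=0$?

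The answer is known to be negative for particular methods. Counterexamples were given by Genel and Lindenstrauss [9] for averaged iterations, by Güler [10], following Baillon [1], for the proximal point algorithm, and by Hundal [12] for alternating projections. The Douglas–Rachford method was treated by Bùi and Combettes [6] and by Bùi, Luo and Wang [7]. Very recently, Bauschke and Tung dealt with Cesàro means [4] and with FISTA.

**Theorem BT** ([5, Theorem 5.1]). *There are a closed hyperplane $V$, a closed convex cone $K$ with $K\cap V=\{0\}$, and a point $x_0=x_{-1}$ such that the sequence $x_{n+1}=P_KP_V(x_n+\theta_n(x_n-x_{n-1}))$ fails to converge strongly for every choice of $\theta_n\ge0$.*

Each of these results concerns a specified recursion. On the other hand, the methods of Solodov and Svaiter [15] and of Bauschke and Combettes [2] obtain strong convergence by projecting the initial point, and give up Fejér monotonicity.

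In this paper, we answer the question for all deterministic algorithms with finitely many evaluations per step. Theorem 3.1 shows that an algorithm which always converges strongly must, on some problem, move away from a solution by amounts exceeding any prescribed null sequence. Thus (1.2) is compatible with a strong convergence guarantee exactly when $\sum\beta_n=\infty$. The same theorem excludes momentum methods with arbitrary nonnegative adaptive parameters. Our counterexamples depend on the algorithm and, unlike those of [5, 7], are not claimed to have a unique solution. Theorem 3.2 then gives the exact condition under which weak convergence becomes strong for Mann's general averaging process [13].

## 2. PRELIMINARIES

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. Fix a unit vector $e\in H$, put $V=e^\perp$, and write $V=V_1\oplus V_2$ as an orthogonal sum of closed infinite-dimensional subspaces. We consider three classes of problems. In each of them the solution set $F$ is assumed nonempty.

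**(P1)** $A$ is maximal monotone and $F=A^{-1}0$. A query asks for $J_ry$, with any $y\in H$ and $r>0$.

**(P2)** $g:H\to\mathbb R$ is convex, $A=\nabla g$ is $1$-Lipschitz, $\min g=0$ and $F=\operatorname{argmin}g$. A query asks for $g(y)$, $\nabla g(y)$ or $J_ry$.

**(P3)** $K\subset H$ is closed and convex and $F=K\cap V$. A query asks for $P_Ky$.

An *algorithm* for one of these classes is a deterministic procedure which makes an infinite sequence of queries, each determined by the preceding answers. Along the way it announces iterates $x_0,x_1,\dots\in H$, each on the basis of the finitely many answers received so far. Queries may be repeated or ignored, and the starting point is part of the algorithm. No linearity, continuity or computability is assumed. An algorithm is *strongly convergent* if, on every problem of its class, $\{x_n\}$ converges strongly to a point of $F$.

We need two known facts.

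**Lemma 2.1** ([16]). *Let $T:H\to H$ be nonexpansive with a fixed point. If $b_n\in[0,1]$, $b_n\to0$ and $\sum b_n=\infty$, then $x_{n+1}=b_nx_0+\frac12(1-b_n)(x_n+Tx_n)$ converges strongly to a fixed point of $T$.*

A Banach space $X$ has a *weakly continuous duality map* if, for some gauge $\varphi$, the map $J_\varphi=\partial\Phi(\|\cdot\|)$, where $\Phi(t)=\int_0^t\varphi$, is single-valued and sequentially weak-to-weak* continuous.

**Lemma 2.2** ([8, Lemma 2.6]). *In such a space, $\Phi(\|x+y\|)\le\Phi(\|x\|)+\langle y,J_\varphi(x+y)\rangle$ for all $x,y$.*

The next lemma uses the Gaussian curve employed in [4, 5].

**Lemma 2.3.** *Every infinite-dimensional Hilbert space contains a sequence $\{u_j\}_{j\ge0}$ with $\|u_0\|=1$, $\|u_j\|\le3$, $u_j\rightharpoonup0$ and*

$$
\langle u_{i+1}-u_i,u_j\rangle\ge0,\qquad 0\le i\le j.\tag{2.1}
$$

*Proof.* For an orthonormal sequence $\{e_k\}$, put $\gamma(t)=e^{-t^2/2}\sum_{k\ge0}t^ke_k/\sqrt{k!}$. Then $\langle\gamma(s),\gamma(t)\rangle=e^{-(s-t)^2/2}$. Define

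$$
t_j=\sum_{i=1}^j\frac1i,\qquad \rho_j=\exp\Big(\frac12\sum_{i=1}^j\frac1{i^2}\Big)<3,\qquad u_j=\rho_j\gamma(t_j).
$$

The number $\langle u_i,u_j\rangle=\rho_i\rho_je^{-(t_i-t_j)^2/2}$ increases with $i$ for $i\le j$, and $\langle u_{j+1},u_j\rangle=\rho_j^2$. This gives (2.1). Since $\{u_j\}$ is bounded and $\langle u_i,u_j\rangle\to0$ as $j\to\infty$ for each $i$, we have $u_j\rightharpoonup0$. ∎

We next set up a resisting oracle, a technique due to Nemirovsky and Yudin [14]. The use of rapidly weakening constraints is in the spirit of [1, 10, 12].

A *piece* is an affine function $\ell(x)=b-\langle x,v\rangle$ whose *normal* $v$ lies in $V$ and has norm at most $1$. A *test function* is a function

$$
\tau=\sup\{0,\ell_1,\ell_2,\dots\},
$$

with finitely or countably many pieces, which vanishes at some point of $V$. It is convex, $1$-Lipschitz and invariant under translation along $e$. It defines a problem in each of the three classes, through

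$$
A=\partial\tau,\qquad g(y)=\min_x\Big\{\tau(x)+\tfrac12\|x-y\|^2\Big\},\qquad K=\{x:\tau(x)\le\langle x,e\rangle\},
$$

respectively. In each case $V\cap\tau^{-1}(0)\subset F\subset\tau^{-1}(0)$.

For $y\in H$ and a convex nondecreasing $\psi:\mathbb R\to\mathbb R$, let $w$ be the unique minimizer of

$$
G_\tau(x)=\psi(\tau(x))+\tfrac12\|x-y\|^2.
$$

Every query corresponds to a pair $(y,\psi)$, independent of $\tau$, such that the answer is determined by $w$ and $\tau(w)$. Indeed, the standard formulas for proximity operators [3] give the following.

- In (P1), $J_ry=w$ with $\psi(s)=rs$.
- In (P2), $g(y)=\tau(w)+\frac12\|w-y\|^2$ and $\nabla g(y)=y-w$ with $\psi(s)=s$. Also $J_ry=(y+rw)/(1+r)$ with $\psi(s)=(1+r)s$.
- In (P3), for $y\in V$, $P_K(y+te)=w+\max\{t,\tau(w)\}e$ with $\psi(s)=\frac12(s-t)_+^2$.

We call $w$ the *probe point* of the query.

**Lemma 2.4.** *Let $\tau\le\tau'$ be test functions, and let $w,w'$ be their probe points for the same query. Then*

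$$
\tfrac12\|w'-w\|^2\le\psi(\tau'(w))-\psi(\tau(w)).
$$

*In particular, if $\tau'(w)=\tau(w)$, the probe points and the answers coincide.*

*Proof.* By strong convexity, the left side is at most $G_\tau(w')-G_\tau(w)$. Moreover, $G_\tau(w')\le G_{\tau'}(w')\le G_{\tau'}(w)$. ∎

Fix an algorithm. A *state* $(\tau,k,a,d)$ consists of a test function $\tau$ with finitely many pieces, an integer $k\ge0$, a *base point* $a\in V$ and a *direction* $d\in V_1$, subject to two conditions:

**(S1)** the probe points $w_1,\dots,w_k$ of the first $k$ queries made on $\tau$ satisfy $\tau(w_i)>0$;

**(S2)** $\tau(a)=0$, and $\langle d,v\rangle\ge0$ for every normal $v$ of $\tau$.

The *iterates of the state* are those announced on the basis of at most $k$ answers. A state $(\tau',k',a',d')$ *extends* it if $k'\ge k$, the function $\tau'$ has all the pieces of $\tau$, and $\tau'(w_i)=\tau(w_i)$ for $i\le k$. By Lemma 2.4 and induction, the first $k$ queries, probe points and answers are then unchanged. Hence so are the iterates of the state, and extension is transitive.

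Two observations will be used repeatedly.

**(O1)** By (S1), any affine function with normal in $V$, once multiplied by a small positive constant, can be added as a piece without changing $\tau(w_1),\dots,\tau(w_k)$.

**(O2)** Let $(\tau_t,k_t,a_t,d_t)$ be successive extensions with $a_t\to a$. Since $\tau_t(a_{t'})=0$ for $t'\ge t$, the function $\tau_\infty=\sup_t\tau_t$ vanishes at $a$, so it is a test function. By Lemma 2.4, the iterates of each of these states are iterates of the run on $\tau_\infty$. If also $d_t\to d$, then $\tau_\infty$ vanishes on $a+\mathbb R_+d$.

The following lemma lets us wait until the algorithm has nearly satisfied the present constraints, without ever revealing an exact solution to it.

**Lemma 2.5.** *Suppose the algorithm is strongly convergent. Given a state $(\tau,k,a,d)$, $\eta>0$ and $N\in\mathbb N$, there is an extension $(\tau',k',a',d)$ such that*

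(i) *all new normals and the vector $a'-a$ lie in $V_2$, and $\|a'-a\|\le\eta$;*

(ii) *it has an iterate $x_n$ with $n>N$ and $\operatorname{dist}(x_n,\tau^{-1}(0))<\eta$.*

*Proof.* Put $\tau_k=\tau$ and $a_k=a$. Suppose that $i>k$ and the state $(\tau_{i-1},i-1,a_{i-1},d)$ has been constructed. Its answers determine the $i$th query $(y,\psi)$. Choose a unit vector $v\in V_2$ orthogonal to $y$, to $a_{i-1}$ and to all normals of $\tau_{i-1}$. Set

$$
\tau_i(x)=\max\{\tau_{i-1}(x),\ \lambda(2^{-i}\eta-\langle x,v\rangle)\},\qquad a_i=a_{i-1}+2^{-i}\eta v.
$$

Then (S2) holds, and (O1) applies for small $\lambda>0$.

The $i$th probe point for $\tau_{i-1}$ is orthogonal to $v$, because $y\perp v$ and $\tau_{i-1}$ is invariant along $v$. By Lemma 2.4, the $i$th probe point $w$ for $\tau_i$ tends to it as $\lambda\to0$. For small $\lambda$ we therefore have $\langle w,v\rangle<2^{-i}\eta$, so that $\tau_i(w)>0$. Thus $(\tau_i,i,a_i,d)$ is an extension.

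The base points converge, so (O2) applies. On $\tau_\infty$ the iterates converge to a point of $\tau_\infty^{-1}(0)\subset\tau^{-1}(0)$. Choose $n$ as in (ii), and stop the construction at an index by which $x_n$ has been announced. ∎

## 3. MAIN RESULTS

**Theorem 3.1.** *Consider a strongly convergent algorithm for one of the classes* (P1)–(P3), *and let $0<\epsilon_n\to0$. Then there are a problem of that class and a half-line $p+\mathbb R_+d\subset F$ such that*

$$
\limsup_{n\to\infty}\ \frac1{\epsilon_n}\sup_{m>n}\big(\|x_m-p\|^2-\|x_n-p\|^2\big)=\infty\tag{3.1}
$$

*and*

$$
\limsup_{n\to\infty}\ \frac1{\epsilon_n}\sup_{m>n}\,\langle x_n-x_m,d\rangle=\infty.\tag{3.2}
$$

*Proof.* For $\theta\in\{0,1\}$, put

$$
E(x,a,d)=\frac\theta2\|x-a\|^2-\langle x-a,d\rangle.
$$

**Claim.** *Given $\theta$, a state $(\tau^*,k^*,a^*,d)$, $\sigma>0$ and an integer $N\ge1$, there is an extension $(\tau,k,a,d')$ with $\|a-a^*\|\le2\sigma$ and $\|d'-d\|\le3\sigma$ which has iterates $x_n,x_m$, $m>n>N$, satisfying*

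$$
E(x_m,a,d')>E(x_n,a,d')+N\epsilon_n.\tag{3.3}
$$

Suppose that the Claim fails. We construct successive extensions $\mathcal S_t=(\tau_t,k_t,a_t,d)$, $t\ge0$, each with a marked iterate $\xi_t=x_{n_t}$, such that

$$
N<n_0<n_1<\cdots,\qquad N\epsilon_{n_t}\le2^{-t}.\tag{3.4}
$$

The state $\mathcal S_0$ and the iterate $\xi_0$ come from Lemma 2.5 with $\eta=\sigma/2$. The other states are produced in rounds.

*Construction of round $i$, $i\ge1$.* Let $\mathcal S_{t_0}$ be the last state constructed, and put $s=\sigma/(2i)$. Take a sequence $\{u_j\}\subset V_1$ as in Lemma 2.3, orthogonal to $\xi_{t_0}$, $a_{t_0}$, $d$, the normals of $\tau_{t_0}$, and the vectors $u_0$ of the earlier rounds. These are finitely many conditions. Move the base point to

$$
b_0=a_{t_0}-su_0,
$$

at which $\tau_{t_0}$ still vanishes.

For $j=1,2,\dots$, write $t=t_0+j$. Using (O1), add to the current function a small positive multiple of

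$$
\ell_j(x)=-\langle x-b_0,u_{j+1}-u_j\rangle.
$$

The current base point $b_{j-1}$ lies in $b_0+V_2$, so $\ell_j(b_{j-1})=0$. The new normal is orthogonal to $d$. Hence we again have a state. Apply Lemma 2.5 to it, obtaining $\mathcal S_t$, with base point $b_j:=a_t\in b_0+V_2$, and an iterate $\xi_t$ satisfying (3.4). Here we take $\eta\le2^{-t-1}\sigma$ so small that

$$
E(\xi_{t-1},b_j,d+\sigma u_j)\le E(\xi_{t-1},b_{j-1},d+\sigma u_j)+2^{-t},\tag{3.5}
$$

$$
\sigma\langle\xi_t-b_j,u_{j+1}-u_j\rangle\ge-2^{-t}.\tag{3.6}
$$

Inequality (3.5) can be arranged because $\xi_{t-1}$ is already fixed and $\|b_j-b_{j-1}\|\le\eta$. Inequality (3.6) can be arranged because $\xi_t$ is within $\eta$ of the half-space $\{\ell_j\le0\}$. Note that (3.6) also holds for $j=0$, where its left side equals $\sigma s\langle u_0,u_1-u_0\rangle\ge0$.

The round ends at the first $j\ge1$ for which

$$
\langle\xi_t-b_j,u_j\rangle\le s/2.\tag{3.7}
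$$

Such a $j$ exists. Otherwise the round continues forever, $\{b_j\}$ converges, and by (O2) all the $\xi_t$ are iterates of a single run. Then $\xi_{t_0+j}-b_j$ converges strongly. Since $u_j\rightharpoonup0$, the left side of (3.7) tends to zero, a contradiction.

*Decrease of $E$ during a round.* Over all rounds, the displacements $-su_0$ of the base point are mutually orthogonal, and their squared norms have sum less than $\sigma^2$. The displacements in $V_2$ have total length at most $\sigma$. Thus all base points lie within $2\sigma$ of $a^*$, and $\{a_t\}$ converges.

For $j\ge1$, the quadruple $(\tau_t,k_t,b_j,d+\sigma u_j)$ is also a state. Indeed, $u_j$ is orthogonal to $V_2$ and to the normals of $\tau_{t_0}$, and by (2.1) it has nonnegative inner product with the normals of $\ell_1,\dots,\ell_j$. This state satisfies the norm bounds of the Claim, so (3.3) fails for it.

Put $E_j=E(\xi_{t_0+j},b_j,d+\sigma u_j)$. By (3.4)–(3.6),

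$$
\begin{aligned}
E_j&\le E(\xi_{t-1},b_j,d+\sigma u_j)+2\cdot2^{-t}\\
&\le E(\xi_{t-1},b_{j-1},d+\sigma u_j)+3\cdot2^{-t}\\
&=E_{j-1}-\sigma\langle\xi_{t-1}-b_{j-1},u_j-u_{j-1}\rangle+3\cdot2^{-t}\\
&\le E_{j-1}+5\cdot2^{-t}.
\end{aligned}
$$

By the choice of $u_0$, and since $s\le\sigma/2$,

$$
E_0=E(\xi_{t_0},a_{t_0},d)+\frac{\theta s^2}2-\sigma s\le E(\xi_{t_0},a_{t_0},d)-\frac{3\sigma s}4.
$$

At the end of the round, (3.7) gives $E(\xi_t,a_t,d)\le E_j+\sigma s/2$. Consequently,

$$
E(\xi_t,a_t,d)\le E(\xi_{t_0},a_{t_0},d)-\frac{\sigma^2}{8i}+5\sum_{l=t_0+1}^{t}2^{-l}.\tag{3.8}
$$

Summing (3.8) over the rounds shows that $E(\xi_t,a_t,d)$ is unbounded below. But $\{a_t\}$ converges, so by (O2) the $\xi_t$ belong to a single run and converge as well. This contradiction proves the Claim.

*Conclusion.* Starting from the state $(0,0,0,0)$, apply the Claim successively for $N=1,2,\dots$, with $\theta\equiv N\pmod2$ and $\sigma=\sigma_N$. Choose $\sigma_{N+1}\le\sigma_N/2$ so small that the strict inequality (3.3) obtained at stage $N$ survives when its base point and direction are each moved by at most $6\sigma_{N+1}$.

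The base points and directions then converge to some $a$ and $d$, and all the inequalities (3.3) hold with these limits. By (O2), they concern the run on one test function, which vanishes on $a+\mathbb R_+d\subset V$. Put $p=a+d$.

For $\theta=1$ we have $E(x,a,d)=\frac12\|x-p\|^2-\frac12\|d\|^2$, so the odd stages give (3.1). The even stages give (3.2), and in particular $d\neq0$. ∎

**Corollary 3.1.** *Fix $\beta_n\ge0$ and one of the classes* (P1)–(P3). *There is a strongly convergent algorithm satisfying* (1.2) *on every problem if and only if $\sum\beta_n=\infty$. In particular, an algorithm whose iterates are eventually Fejér monotone on every problem is not strongly convergent.*

*Proof.* If $\sum\beta_n<\infty$, then (1.2) contradicts (3.1) with $\epsilon_n=2^{-n}+\sum_{k\ge n}\beta_k$.

If $\sum\beta_n=\infty$, put $c_n=\min\{\beta_n,1\}$ and $b_n=c_n/(1+c_0+\dots+c_n)$. Then $b_n\le\beta_n$, $b_n\to0$ and $\sum b_n=\infty$. Apply Lemma 2.1 with $T=J_1$, or with $T=P_VP_K$ in (P3). In either case $\operatorname{Fix}(T)=F$, and convexity gives $\|x_{n+1}-p\|^2\le\|x_n-p\|^2+b_n\|x_0-p\|^2$. ∎

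**Remark 3.1.** Thus no choice of parameters improves Theorem CPW(ii) to strong convergence. Fix a contraction $f$ of $H$, a point $x_0$ and a summable $\{\beta_n\}$, and let $\alpha_n\in[0,1]$ and $r_n>0$ be chosen by any algorithm. Bounded runs of (1.1) satisfy (1.2). Hence (1.1) fails to converge strongly to a solution of some problem in (P2).

Conclusion (3.2) applies to methods which need not be Fejér monotone. Let $W$ be the closed convex cone generated by the range of $A$ in (P1) and (P2), and by the ranges of $I-P_K$ and $I-P_V$ in (P3).

**Corollary 3.2.** *An algorithm is not strongly convergent if it has either of the following properties.*

(i) *For a fixed summable sequence $\beta_n\ge0$, on every problem, $\operatorname{dist}(x_n-x_{n+1},W)=O(\beta_n)$.*

(ii) *On every problem there are real numbers $\gamma_n$, independent of $p$ but not necessarily summable, such that $\|x_{n+1}-p\|^2\le\|x_n-p\|^2+\gamma_n$ for all $p\in F$ and all $n$.*

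*Proof.* Let $p+\mathbb R_+d\subset F$. If $v\in Ax$, then $\langle v,x-p-td\rangle\ge0$ for all $t\ge0$, so $\langle v,d\rangle\le0$. The same applies to the monotone operators $I-P_K$ and $I-P_V$. Thus $\langle v,d\rangle\le0$ on $W$, and (i) gives $\langle x_n-x_{n+1},d\rangle\le O(\beta_n)$.

Under (ii), replace $p$ by $p+td$ and let $t\to\infty$ to get $\langle x_n-x_{n+1},d\rangle\le0$. Either estimate contradicts (3.2), with $\epsilon_n$ chosen as in Corollary 3.1. ∎

**Remark 3.2.** Property (i) holds with $\beta_n=0$ for every algorithm of the form

$$
x_{n+1}=x_n+\theta_n(x_n-x_{n-1})-v_n,\qquad x_{-1}=x_0,\quad\theta_n\ge0,\quad v_n\in W,
$$

and for the running weighted means of its iterates. This includes relaxed and inertial proximal methods, the extragradient and heavy ball methods, Nesterov's method, and FISTA as in Theorem BT. The nonnegative parameters may be adaptive, so restarts, Polyak steps and finite line searches are allowed.

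Property (i) also holds for the Douglas–Rachford shadows $x_n=P_Vy_n$, where $y_{n+1}=y_n+P_K(2x_n-y_n)-x_n$. Indeed, $y_n-y_{n+1}=(I-P_K)(2x_n-y_n)+(I-P_V)y_n$, and $\mathbb Re\subset W$.

It is essential in Corollary 3.1 that $\{\beta_n\}$ be fixed before the problem. The moves away from a solution obey no prescribed rate, but their total can be small.

**Proposition 3.1.** *For each class and each $\delta>0$, there is a strongly convergent algorithm such that*

$$
\sum_n\big(\|x_{n+1}-p\|-\|x_n-p\|\big)_+\le\delta\|x_0-p\|,\qquad\forall p\in F.
$$

*Proof.* Let $T$ be as in Corollary 3.1, and choose $\delta_k>0$ with $2\sum_{k\ge1}\delta_k\le\delta/(1+\delta)$. Store points $c_1,c_2,\dots$, initially equal to $x_0$. If $\|Tx_n-c_k\|\le2^{-k}$ for all $k$, set $x_{n+1}=Tx_n$. Otherwise take the least $k$ for which this fails, set

$$
x_{n+1}=(1-\delta_k)Tx_n+\delta_kc_k,
$$

and reset $c_l=x_{n+1}$ for all $l\ge k$. Call this a step of level $k$. By induction,

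$$
\|x_0-p\|\ge\|c_1-p\|\ge\|c_2-p\|\ge\dots\ge\|x_n-p\|.
$$

A step of level $k$ lowers $\|c_k-p\|^2$ by at least $\delta_k(1-\delta_k)4^{-k}$, and $c_k$ changes only at steps of level at most $k$. By induction on $k$, each level occurs finitely often. Hence $\{Tx_n\}$ is Cauchy and $x_{n+1}-Tx_n\to0$, so $\{x_n\}$ converges to a point of $F$.

Let $R$ be a partial sum of the series in the statement. Over the corresponding steps, the increases of $\|c_k-p\|$ total at most $R$, so its decreases total at most $\|x_0-p\|+R$.

At a step of level $k$, put $\Delta=\|c_k-p\|-\|Tx_n-p\|\ge0$. The distance from the iterate to $p$ increases by at most $\delta_k\Delta$, while $\|c_k-p\|$ decreases by at least $\Delta/2$. Therefore $R\le2\sum_k\delta_k(\|x_0-p\|+R)$, which gives the bound. ∎

We finally turn to prescribed convex weights. Let $\pi_{nk}\ge0$ for $0\le k<n$, with $\sum_{k<n}\pi_{nk}=1$, and let $r_n>0$. Consider

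$$
y_0=u,\qquad x_n=\sum_{k<n}\pi_{nk}y_k,\qquad y_n=J_{r_n}x_n\quad(n\ge1).\tag{3.9}
$$

Every scheme built from one initial point by resolvents and prescribed convex combinations takes this form, once the arguments of its resolvents are listed in order. An *invariant measure* of $\pi$ is a sequence $\mu_k\ge0$ with

$$
\mu_0=1,\qquad\mu_k=\sum_{n>k}\mu_n\pi_{nk}\quad(k\ge0).\tag{3.10}
$$

**Theorem 3.2.** (i) *Suppose $\pi$ has no invariant measure. Let $A$ be m-accretive in a Banach space with a weakly continuous duality map. If the sequence* (3.9) *converges weakly to a zero $p$ of $A$, then it converges strongly.*

(ii) *Suppose $\pi$ has an invariant measure. Then for every $u\in H$ there is a problem in* (P2) *for which* (3.9) *does not converge strongly to a solution.*

*Consequently, a scheme* (3.9) *which converges weakly to a solution of every problem in* (P1) *converges strongly on all of them if and only if $\pi$ has no invariant measure.*

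*Proof.* (i) Consider the Markov chain which moves from $n\ge1$ to $k<n$ with probability $\pi_{nk}$ and stops at $0$. Let $S_N$ be the set of indices it visits when started at $N$. Regard $S_N$ as a random element of the compact space $\{0,1\}^{\mathbb N_0}$. Choose $N_i\to\infty$ so that $\|x_{N_i}-p\|\to\limsup_n\|x_n-p\|$ and $S_{N_i}$ converges in law to a random set $S$.

First, we show that $S$ is almost surely finite. Let $B_{nk}$ be the event that $k<n$ are consecutive elements of $S$. If $B$ depends on finitely many coordinates greater than $n$, the Markov property passes to the limit and gives

$$
\mathbb P(B\cap B_{nk})=\pi_{nk}\,\mathbb P(B\cap\{n\in S\}).
$$

This identity extends to the $\sigma$-algebra generated by the coordinates greater than $n$, which contains $B=\{S\text{ is infinite}\}$. Every element of an infinite set has a next larger element. Hence the numbers $h_k=\mathbb P(k\in S,\ S\text{ is infinite})$ satisfy $h_k=\sum_{n>k}h_n\pi_{nk}$. Since there is no invariant measure, $h_0=0$. As $0\in S$, this proves the assertion.

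Given $\delta>0$, choose $L$ with $\mathbb P(S\not\subset[0,L])<\delta$, and put

$$
c_n=\max_{k\le L}|\langle y_k-p,J_\varphi(x_n-p)\rangle|.
$$

Weak continuity of $J_\varphi$ gives $c_n\to0$. All iterates lie within $R=\|u-p\|$ of $p$, so $c_n\le R\varphi(R)$. For $n>L$, Lemma 2.2, the convexity of $\Phi$ and the inequality $\|y_k-p\|\le\|x_k-p\|$ yield

$$
\Phi(\|x_n-p\|)\le\sum_{L<k<n}\pi_{nk}\Phi(\|x_k-p\|)+c_n\sum_{k\le L}\pi_{nk}.
$$

By induction, $\Phi(\|x_N-p\|)\le\mathbb E\,c_{\nu_N}$ for $N>L$, where $\nu_N$ is the least element of $S_N$ greater than $L$. For each $L'>L$,

$$
\lim_i\mathbb P(\nu_{N_i}\le L')=\mathbb P(S\cap(L,L']\ne\emptyset)<\delta.
$$

It follows that

$$
\limsup_n\Phi(\|x_n-p\|)\le\delta R\varphi(R)+\sup_{n>L'}c_n.
$$

Letting $L'\to\infty$ and then $\delta\to0$ gives $x_n\to p$.

(ii) For $k\le N$, put $m_{Nk}=\sum_{n>N}\mu_n\pi_{nk}$, and define $z_N=\sum_{k\le N}m_{Nk}y_k$. By (3.10),

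$$
m_{NN}=\mu_N,\qquad m_{N-1,k}-m_{Nk}=\mu_N\pi_{Nk}\quad(k<N).
$$

Hence $\sum_km_{Nk}=m_{00}=1$, and

$$
z_{N-1}-z_N=\mu_N(x_N-y_N)=\mu_Nr_N\nabla g(y_N)\in W.
$$

Moreover, $m_{Nk}\to0$ as $N\to\infty$ for each $k$. Thus, whenever $x_n\to p\in F$, we have $y_n\to p$ and therefore $z_N\to p$. If (3.9) were strongly convergent on (P2), the algorithm announcing $\{z_N\}$ would contradict Corollary 3.2(i). ∎

**Corollary 3.3.** *If, for some $u\in H$, the scheme* (3.9) *is strongly convergent on* (P2), *then some column of $\pi$ satisfies*

$$
\lim_{n\to\infty}\pi_{nk}=0\qquad\text{and}\qquad\sum_{n>k}\pi_{nk}=\infty.
$$

*Proof.* Take $g(x)=\frac12\|x-q\|^2$ with $q\ne u$. Each $y_k-q$ is a positive multiple of $u-q$, so $\|x_n-q\|\ge\pi_{nk}\|y_k-q\|$. Hence every column tends to zero.

Suppose that every column is summable. The numbers $G_{Nk}=\mathbb P(k\in S_N)\in[0,1]$ satisfy $G_{N0}=1$ and $G_{Nk}=\sum_{n>k}G_{Nn}\pi_{nk}$ for $k<N$. By dominated convergence, any pointwise subsequential limit of the rows of $G$ is an invariant measure. This contradicts Theorem 3.2(ii). ∎

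**Remark 3.3.** For Halpern's weights $\pi_{n0}=\beta_n<1$ and $\pi_{n,n-1}=1-\beta_n$ $(n\ge2)$, equation (3.10) reduces to $\mu_{n-1}=(1-\beta_n)\mu_n$ and $\lim\mu_n=1$. It is solvable exactly when $\sum\beta_n<\infty$, which is the dividing line in Theorem CPW. Corollary 3.3 shows that every strongly convergent scheme (3.9) contains a vanishing, nonsummable parameter sequence attached to one fixed $y_k$. This alone is not sufficient: the weights $\pi_{nk}=1/n$ have the invariant measure $\mu_k=1/(k+1)$.
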